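# A Worst-Case Conic Hierarchy for Robust High-Order Control Barrier Functions, Indexed by the Relative Degree Difference

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which conic programs can enforce a robust high-order control barrier function (HOCBF) condition with bounded conservatism. Let $k$ be the difference between the input and disturbance relative degrees. We assume linear HOCBF gains, a $q$-dimensional uncertainty with a bounded $k$-th derivative, and an estimator with Euclidean error bounds. A safe constraint has *factor* $\vartheta$ if it accepts every input that would remain admissible with error bounds $\vartheta$ times larger. For additive uncertainty, the worst case over systems is as follows. A quadratic program is exact for $k=0$. For $k=1$, a second-order cone program is exact, and no quadratic program has a finite factor. For $k=2$, a polynomial-size semidefinite program has factor $22\sqrt q$, no second-order cone program has a finite factor, and no semidefinite program is exact. For $k\ge3$, no semidefinite program of any size has a finite factor, and finding even one safe input is intractable unless NP = RP. The main tool is a new approximate S-lemma for cubic polynomials.

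**Index Terms:** Control barrier functions, robust control, semidefinite programming, uncertainty estimation, unmatched uncertainty.

## I. Introduction

Safety filters run inside the control loop, so their constraints must be cheap to enforce. Control barrier functions (CBFs) [2] and HOCBFs [3] reduce safety to a quadratic program (QP). Matched disturbances preserve this structure [4], while uncertain input gains lead to a second-order cone program (SOCP) [5].

Unmatched uncertainty is harder, because it may reach the safety function $k$ derivatives before the input does. Daş and Burdick [1] combine an uncertainty estimator with an HOCBF, assume $k\le1$, and obtain a sufficient SOCP by bounding the error terms one at a time. Larger differences have been treated with recursive designs and extended observers [6], disturbance rejection CBFs [7], and backstepping [8]. Duality has been used to reformulate CBF constraints under state uncertainty [9]. To our knowledge, no filter for $k\ge1$ has a general bound on which admissible inputs it rejects.

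This leaves two questions. Is the restriction $k\le1$ a limit of one derivation, or of conic programming itself? Where an exact filter is out of reach, can a more accurate estimator make up for an inexact one? We answer both using the tightness factor of robust optimization [10], which here measures the extra estimator accuracy that a filter needs. The table gives the answer for additive uncertainty, linear gains and Euclidean error bounds. SDP stands for semidefinite program.

| $k$ | Available for every system | Impossible for some system, at any size |
|---|---|---|
| $0$ | exact QP | |
| $1$ | exact SOCP | QP with a finite factor |
| $2$ | polynomial-size SDP with factor $22\sqrt q$ | SOCP with a finite factor; exact SDP |
| $\ge3$ | | SDP with a finite factor |

The contributions are:

1. We prove an approximate S-lemma for arbitrary cubics, which gives the filter for $k=2$. Up to a logarithmic factor, it also reduces this case to a linear matrix inequality (LMI) with ellipsoidal uncertainty.
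2. We show that every robust polynomial constraint of the appropriate degrees is the HOCBF condition of some system. In that system it describes exactly the held inputs that are safe against constant uncertainty, so changing the barrier method does not remove the obstructions.
3. We prove the impossibility results in the table, their counterparts for uncertainty that multiplies the input, and hardness results that apply to all algorithms.

The exact filters for $k\le1$ are applications of the S-lemma [11] and of the reformulation of Ben-Tal and den Hertog [12]. The arrow LMI used for $k=2$ comes from [13]. Closest to our cubic lemma are the SDP description of local minima of cubics by Ahmadi and Zhang [14] and the certificates for homogeneous cubic forms in [15]. Our lemma treats inhomogeneous cubics, possibly with zeros, on a ball of guaranteed radius. Hardness of cubic and quartic optimization is classical [16], [17]. Our unconditional lower bounds for $k\ge2$ rest on theorems of Fawzi [18] and Scheiderer [19].

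Section II formulates the problem and Section III proves the results. Section IV gives two vehicle examples, and Section V lists what remains open.

## II. Preliminaries

***Notation:*** $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices and tensors. $\mathbb S^N$ is the space of symmetric $N\times N$ matrices. For $A\succeq0$, we write $\|y\|_A=(y^\top Ay)^{1/2}$.

Consider the system
$$\dot x=f(x)+g(x)u+E(x,u)\,d(t),\tag{1}$$
where $x\in\mathbb R^n$, $d\in\mathbb R^q$, and $u$ lies in a compact convex polytope $U\subset\mathbb R^m$. The maps $f,g,E$ are smooth, and $E$ is affine in $u$. The uncertainty is *additive* if $E$ does not depend on $u$, and *multiplicative* otherwise. The safe set is $\{h\ge0\}$ for a smooth function $h$.

### A. High-Order Control Barrier Functions

Treat $d=d^{(0)},d^{(1)},\dots$ as independent variables. For a function $\psi$ of $x$ and these variables, let
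$$\mathcal L\psi=\nabla_x\psi\,(f+gu+Ed)+\sum_j\nabla_{d^{(j)}}\psi\;d^{(j+1)}.$$

**Definition 1 (Relative degree difference).** The *input relative degree* $r$, assumed finite, is the least $i$ for which $\mathcal L^ih$ depends on $u$. The *disturbance relative degree* $v$ is the least $i\le r$ for which $\mathcal L^ih$ depends on $d$, with $v=r$ if there is none. Their *difference* is $k=r-v$.

Here $r$ refers to the uncertain model. The setting of [1] corresponds to additive uncertainty with $k\le1$. Given gains $\alpha_i>0$, set
$$\phi_0=h,\qquad \phi_i=\mathcal L\phi_{i-1}+\alpha_i\phi_{i-1},\quad i=1,\dots,r.$$
The HOCBF condition is $\phi_r\ge0$. Write $\bar k=\max\{k,1\}$.

**Lemma 1.** *We have*
$$\phi_r=\Phi\big(x,u,d^{(0)},\dots,d^{(\bar k-1)}\big)+\gamma(x)\,d^{(k)},$$
*with $\gamma=0$ if $k=0$. The function $\Phi$ is affine in $u$ and is a polynomial of degree at most $k+1$ in the $d^{(j)}$. For additive uncertainty, the coefficient of $u$ has degree at most $k$.*

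*Proof.* Give $d^{(j)}$ the weight $j+1$. The operator $\mathcal L$ raises weighted degree by at most one, and $\phi_{v-1}$ has weighted degree zero. Hence $\phi_{r-1}$, which is free of $u$, has weighted degree at most $k$. For $k\ge1$, it contains $d^{(k-1)}$ only through a term $\gamma(x)d^{(k-1)}$. Applying $\mathcal L+\alpha_r$ gives the stated form. In the additive case, the coefficient of $u$ is $\nabla_x\phi_{r-1}\,g$. ∎

### B. Uncertainty Estimates and Conservatism

**Assumption 1.** An estimator supplies continuous signals $\hat d_j(t)$ and $\bar e_j(t)>0$ with $\|d^{(j)}-\hat d_j\|\le\bar e_j$ for $j<\bar k$. If $k\ge1$, then $d^{(k-1)}$ is Lipschitz with a known constant $\delta_L$.

Fix the current state and estimator outputs. For normalized errors $e=(e_0,\dots,e_{\bar k-1})$, define
$$p_u(e)=\Phi\big(x,u,\hat d_0+\bar e_0e_0,\dots,\hat d_{\bar k-1}+\bar e_{\bar k-1}e_{\bar k-1}\big)-\delta_L\|\gamma(x)\|,$$
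$$K_\vartheta=\{u\in U:\ p_u(e)\ge0\ \text{ whenever }\max_j\|e_j\|\le\vartheta\}.\tag{2}$$
Thus $K_1$ is the set of inputs that satisfy the HOCBF condition for every uncertainty consistent with the current bounds.

**Lemma 2.** *Under Assumption 1, suppose that $\phi_0,\dots,\phi_{r-1}\ge0$ at $t=0$ and $u(t)\in K_1$ for almost all $t$. Then $h(x(t))\ge0$ as long as the solution exists.*

*Proof.* Along the solution, $\phi_{r-1}$ is absolutely continuous and $\dot\phi_{r-1}+\alpha_r\phi_{r-1}=\phi_r\ge0$ almost everywhere. Hence $\phi_{r-1}\ge0$. Repeat for $\phi_{r-2},\dots,\phi_0$, as in [3]. ∎

**Definition 2 (Factor).** A set $S$ has *factor* $\vartheta\ge1$ if $K_\vartheta\subseteq S\subseteq K_1$. It is *exact* if $S=K_1$. It is *QP-*, *SOCP-* or *SDP-representable* if it is the projection of a set defined by finitely many linear inequalities, second-order cone constraints or LMIs, respectively. The coefficients may depend arbitrarily on the state and the estimator outputs.

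Given a desired input $u_{\rm d}$, which may include compensation of the matched uncertainty, the filter is
$$u^*=\arg\min_{u\in\operatorname{cl}S}\|u-u_{\rm d}\|^2.\tag{3}$$
If $S$ has factor $\vartheta$, then $u^*\in K_1$ and Lemma 2 applies. The filter is feasible whenever $K_\vartheta\neq\emptyset$, and it changes $u_{\rm d}$ no more than the projection onto $K_\vartheta$ would. Since $K_1$ is convex and has a closed graph, the Krasovskii regularization of (3) also takes values in $K_1$. Safety therefore does not require continuity of (3).

**Remark 1.** Suppose $k\ge1$, measurements are noise-free, and $E$ is constant with full column rank. The standard order-$k$ version of the estimator in [1] satisfies
$$\dot{\hat d}_j=\hat d_{j+1}+\tbinom{k}{j+1}\Lambda^{j+1}(d-\hat d_0),\qquad \hat d_k=0,$$
with bandwidth $\Lambda>0$. Its ultimate error bounds are proportional to $\delta_L\Lambda^{j-k}$. Multiplying $\Lambda$ by $\vartheta$ divides each of them by at least $\vartheta$. A finite factor can thus be offset by bandwidth. The rate bound $\delta_L$, which the designer cannot reduce, is not inflated in (2).

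**Problem 1.** For each $k$, find the simplest of the three classes in Definition 2 that contains a set with a finite factor for every system (1) and every state. Decide whether that set can be exact.

## III. Main Result

We first construct filters for $k\le2$. We then realize polynomial constraints by control systems and derive the lower bounds.

### A. Exact Filters for Differences Zero and One

For $k\le1$, Lemma 1 gives
$$p_u(e)=a(u)+b(u)^\top e+e^\top F(u)e,$$
with $a,b,F$ affine in $u$ and $F$ symmetric.

**Theorem 1.** *An input $u\in U$ belongs to $K_1$ if and only if the following condition holds.*

*(a) For $k=0$: $\|b(u)\|\le a(u)$. This is a linear inequality for additive uncertainty.*

*(b) For $k=1$: there is $\lambda\ge0$ with*
$$\begin{bmatrix}a(u)-\lambda& b(u)^\top/2\\ b(u)/2&F(u)+\lambda I\end{bmatrix}\succeq0.$$

*(c) For $k=1$ and additive uncertainty, where $F$ is independent of $u$ and has eigenvalues $\sigma_i$ and orthonormal eigenvectors $\omega_i$: there are $\lambda\ge0$ and $t_1,\dots,t_q$ with*
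$$\lambda+\sum_it_i\le a(u),\qquad \big\|\big(\omega_i^\top b(u),\ t_i-\sigma_i-\lambda\big)\big\|\le t_i+\sigma_i+\lambda\quad\text{for all }i.\tag{4}$$

*Proof.* For $k=0$ we have $F=0$, and $b$ is constant in the additive case. This gives (a).

By the S-lemma [11], a quadratic $p$ is nonnegative on the unit ball if and only if $p-\lambda(1-\|e\|^2)$ is nonnegative everywhere for some $\lambda\ge0$. This is (b).

In (c), this polynomial separates in the coordinates $y_i=\omega_i^\top e$:
$$a(u)-\lambda+\sum_i\big[(\sigma_i+\lambda)y_i^2+\omega_i^\top b(u)\,y_i\big].$$
The $i$-th cone constraint in (4) says exactly that the $i$-th bracket is at least $-t_i$ for all $y_i$. ∎

### B. An Approximate S-Lemma for Cubics

For $M_0,\dots,M_N\in\mathbb S^{N+1}$, write $M(z)=M_0+\sum_iz_iM_i$. We seek representations
$$p(z)=\lambda(1-\|z\|^2)+\begin{bmatrix}1\\z\end{bmatrix}^{\!\top}M(z)\begin{bmatrix}1\\z\end{bmatrix},\qquad\lambda\ge0.\tag{5}$$
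If $M(z)\succeq0$ on the unit ball, then $p\ge0$ there. A sufficient condition is the arrow LMI [13]:
$$\begin{bmatrix}M_0&M_1&\cdots&M_N\\M_1&M_0&&\\\vdots&&\ddots&\\M_N&&&M_0\end{bmatrix}\succeq0.\tag{6}$$
To see this, test (6) on $(\xi,z_1\xi,\dots,z_N\xi)$ and use $M_0\succeq0$ and $1+\|z\|^2\le2$. The next lemma is a converse that loses only in the radius.

**Lemma 3.** *Let $p$ be a polynomial of degree at most three on $\mathbb R^N$, nonnegative for $\|z\|\le R$, where $R>1$. Put $L_N=5+8\lceil\log_2N\rceil$. Then $p$ has a representation (5) such that*

*(i) the LMI (6) holds if $R\ge1+10\sqrt N$;*

*(ii) $M(z)\succeq0$ whenever $L_N(\|z\|+1)\le R-1$.*

*Proof.* *Step 1: recentering at a zero.* Let $\lambda\in[0,p(0)]$ be the largest number for which $\tilde p=p-\lambda(1-\|z\|^2)$ is nonnegative on the unit ball. By maximality, $\tilde p(z_*)=0$ for some $z_*$ with $\|z_*\|\le1$. Outside the unit ball $\tilde p\ge p$, so $\tilde p\ge0$ on the ball of radius $R$. Thus $z_*$ is an interior minimizer, and
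$$\tilde p(z_*+y)=y^\top Ay+T(y,y,y),$$
with $A\succeq0$ and $T$ symmetric and trilinear. Evaluating at $\pm(R-1)y/\|y\|$ gives
$$|T(y,y,y)|\le\varepsilon\|y\|\,\|y\|_A^2\quad\text{for all }y,\qquad\varepsilon=\frac1{R-1}.\tag{7}$$

*Step 2: mixed terms.* Let $\omega_1,\dots,\omega_N$ be orthonormal eigenvectors of $A$, ordered by nondecreasing eigenvalue. Take a unit vector $a\in\operatorname{span}(\omega_1,\dots,\omega_i)$ and any $w\in\operatorname{span}(\omega_{i+1},\dots,\omega_N)$. We claim that
$$|3T(a,a,w)|\le4\varepsilon\|a\|_A\|w\|_A,\qquad|3T(a,w,w)|\le4\varepsilon\|w\|_A^2.\tag{8}$$

Assume $w\ne0$. We have $a^\top w=a^\top Aw=0$, and the ordering gives $\|a\|_A\|w\|\le\|w\|_A$. Hence there is $t$ with $t\ge\|w\|$ and $t\|a\|_A\le\|w\|_A$. For any such $t$, (7) bounds the cubic form at $w\pm ta$ by $2\sqrt2\,\varepsilon t\|w\|_A^2$. The same bound holds for the half-sum and the half-difference of these two values, which are
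$$T(w,w,w)+3t^2T(a,a,w)\quad\text{and}\quad t^3T(a,a,a)+3tT(a,w,w).$$
By (7), the first term in each expression has absolute value at most $\varepsilon t\|w\|_A^2$. Since $1+2\sqrt2<4$, we obtain the second inequality in (8), together with $|3T(a,a,w)|\le4\varepsilon\|w\|_A^2/t$. Take $t=\|w\|_A/\|a\|_A$, or let $t\to\infty$ if $\|a\|_A=0$. This proves (8).

*Step 3: the representation.* In Steps 3–5, subscripts on vectors denote coordinates or projections in the eigenbasis. Define the quadratic forms
$$s_i(y)=y_i^2\,T(\omega_i,\omega_i,\omega_i)+3y_i\,T(\omega_i,\omega_i,y_{>i})+3T(\omega_i,y_{>i},y_{>i}).\tag{9}$$
The product $y_is_i(y)$ is the value of the cubic form at $y_{\ge i}$ minus its value at $y_{>i}$. Therefore $T(y,y,y)=\sum_iy_is_i(y)$. With $\beta_i=|y_i|\,\|\omega_i\|_A$, (7) and (8) give
$$|s_i(y)|\le\varepsilon\big(\beta_i+2\|y_{>i}\|_A\big)^2\le5\varepsilon\|y\|_A^2.\tag{10}$$

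Let $W(z)$ be the symmetric matrix, linear in $z$, with $y^\top W(z)y=\sum_i(\omega_i^\top z)s_i(y)$. Put $J=[-z_*\ \ I]$ and
$$M(z)=J^\top\big(A+W(z-z_*)\big)J.$$
Then (5) holds. Below we use the standard fact that a symmetric bilinear form bounded by $c\|y\|_A^2$ on the diagonal is bounded by $c\|y\|_A\|y'\|_A$ everywhere.

*Step 4: proof of (i).* Let $\kappa=5\varepsilon\sqrt N\le1/2$. By (10), $A_0=A-W(z_*)$ satisfies $A_0\succeq(1-\kappa)A$. Apply $J$ to each block of a test vector for (6). After an orthogonal recombination of the last $N$ blocks, the quadratic form of (6) becomes
$$\sum_{i=0}^N(y^i)^\top A_0\,y^i+2\sum_{i=1}^N(y^0)^\top W(\omega_i)\,y^i.$$
By (10), the second term has absolute value at most
$$10\varepsilon\|y^0\|_A\sum_{i\ge1}\|y^i\|_A\le\kappa\sum_{i\ge0}\|y^i\|_A^2.$$
The whole form is therefore at least $(1-2\kappa)\sum_i\|y^i\|_A^2\ge0$.

*Step 5: proof of (ii).* It suffices to show that
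$$|y^\top W(z)y|\le\varepsilon L_N\|z\|\,\|y\|_A^2.\tag{11}$$
Since $\sum_i\beta_i^2=\|y\|_A^2$, the first two terms of (9) contribute at most
$$\varepsilon\sum_i|z_i|\,\beta_i\,(\beta_i+4\|y\|_A)\le5\varepsilon\|z\|\|y\|_A^2.$$

For the third term we use the dyadic decomposition familiar from triangular truncation of matrices [20]. Bisect $\{1,\dots,N\}$ recursively, in $\lceil\log_2N\rceil$ levels. Each bisection produces a left interval $I$ and a right interval $I'$. For fixed $i$, the intervals $I'$ whose partner $I$ contains $i$ partition $\{i+1,\dots,N\}$. Telescoping over them gives
$$\sum_i3z_iT(\omega_i,y_{>i},y_{>i})=\sum_{(I,I')}3T\big(z_I,\ y_{I'},\ y_{I'}+2y_{>\max I'}\big).$$
By (8), each summand has absolute value at most $8\varepsilon\|z_I\|\|y_{I'}\|_A\|y\|_A$. The intervals of one level are disjoint. By Cauchy–Schwarz, each level contributes at most $8\varepsilon\|z\|\|y\|_A^2$, which proves (11). ∎

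**Remark 2.** The order $\sqrt N$ in (i) is sharp for the LMI (6). For $p=\|z\|^2-T(z,z,z)$, conditions (5) and (6) force $\lambda=0$, zero first rows in all $M_i$, and $M_0=\operatorname{diag}(0,I)$. Then $\sum_{i\ge1}M_i^2\preceq I$, so $\|T\|^2\le N$. Now scale a symmetrized Gaussian tensor to $\|T\|=2\sqrt N$. By the usual net argument, its cubic form is $O(N^{-1/2})$ on the unit sphere with high probability. This $p$ has no certificate, yet it is nonnegative up to a radius of order $\sqrt N$.

### C. A Semidefinite Filter for Difference Two

Let $\mathcal R_\rho$ be the cone of tuples $(M_0,\dots,M_N)$ with $M(z)\succeq0$ for all $\|z\|\le\rho$. This is the feasible set of an LMI under ellipsoidal uncertainty.

**Theorem 2.** *Let $k=2$, with additive or multiplicative uncertainty, and put $N=2q$.*

*(a) Let $S$ be the set of $u\in U$ for which $z\mapsto p_u(\sqrt2z)$ has a representation (5) satisfying (6). Then $S$ has factor $22\sqrt q$. It is described by linear constraints and one LMI of order $(2q+1)^2$, with $O(q^3)$ auxiliary variables.*

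*(b) For every $\epsilon\in(0,1]$, a set described by at most $(C\sqrt q/\epsilon)^{2q}$ such LMIs has factor $1+\epsilon$. Here $C$ is an absolute constant.*

*(c) If $\rho\ge1$ and $\mathcal R_\rho\subseteq\mathcal M\subseteq\mathcal R_1$, then replacing (6) in (a) by $(M_0,\dots,M_N)\in\mathcal M$ gives factor $\sqrt2\,\big(1+(\rho+1)L_N\big)$.*

*Proof.* By Lemma 1, $p_u$ has degree at most three and its coefficients are affine in $u$. Matching coefficients in (5) gives $O(q^3)$ linear equations in $(u,\lambda,M)$.

The product of the two unit error balls lies in the Euclidean ball of radius $\sqrt2$, so $S\subseteq K_1$. If $u\in K_\vartheta$, then $p_u(\sqrt2z)\ge0$ for $\|z\|\le\vartheta/\sqrt2$. Since $\sqrt2(1+10\sqrt{2q})\le22\sqrt q$, Lemma 3(i) proves (a). The same argument with Lemma 3(ii) proves (c).

For (b), cover the product of the unit balls by Euclidean balls of radius $\epsilon/(1+10\sqrt N)$ centered in that product. A volume comparison gives the stated count. Impose (5) and (6) on each ball, after translating and rescaling it to the unit ball. Any accepted input lies in $K_1$. The concentric balls of radius $\epsilon$ lie in $\{\max_j\|e_j\|\le1+\epsilon\}$, so Lemma 3(i) shows that every input in $K_{1+\epsilon}$ is accepted. ∎

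### D. Realization of Polynomial Constraints

The next lemma shows that every polynomial in $d$ allowed by Lemma 1 actually occurs.

**Lemma 4.** *Let $k\ge1$ and $P(d,u)=c(d)+\sum_iu_ib_i(d)$, where $\deg c\le k+1$, $\deg b_i\le k$, and not all $b_i$ vanish. There are a polynomial system (1) with constant $E$ and a polynomial $h$ with nowhere vanishing gradient such that $r=k+1$, $v=1$, and:*

*(i) at $x=0$, for any gains, $\phi_0=\dots=\phi_{r-1}=0$ and $\phi_r=P(d,u)$;*

*(ii) if $x(0)=0$ and $d,u$ are held constant, then $h(x(t))=t^rP(d,u)/r!$.*

*If multiplicative uncertainty is allowed, the same holds for $\deg b_i\le k+1$. For fixed $k$, the system can be computed from $P$ in polynomial time.*

*Proof.* Let $\tilde c$ and $\tilde b_i$ be the homogeneous polynomials on $\mathbb R^{1+q}$, of degrees $k+1$ and $k$, with $\tilde c(1,d)=c(d)$ and $\tilde b_i(1,d)=b_i(d)$. The state is $x=(\eta,Z)$. Here $\eta\in\mathbb R^{1+q}$, and $Z$ is a polynomial of degree at most $k$ on $\mathbb R^{1+q}$, identified with its coefficient vector. Set
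$$\dot\eta=(1,d),\qquad\dot Z=\frac1{k!}\sum_iu_i\,\tilde b_i(\cdot-\eta),\qquad h=H(\eta),\quad H=\frac{\tilde c}{(k+1)!}+Z.$$
The derivative of $h$ with respect to the constant coefficient of $Z$ is one. The function $\mathcal Lh$ contains $\nabla Z(\eta)\dot\eta$, so $v=1$.

All derivatives of the polynomial $\dot Z$ of order below $k$ vanish at $\eta$. Hence, for $i\le k$, $\mathcal L^ih$ is given by the chain rule with $H$ frozen. It equals $D^iH(\eta)[\dot\eta,\dots,\dot\eta]$ plus terms linear in lower derivatives of $H$, and it is free of $u$. At order $k+1$ there is one additional term,
$$D^k\dot Z(\eta)[\dot\eta,\dots,\dot\eta]=\sum_iu_ib_i(d).$$
Thus $r=k+1$. At $x=0$, all derivatives of $H$ up to order $k$ vanish, and $D^{k+1}H[\dot\eta,\dots,\dot\eta]=c(d)$. This proves (i).

For (ii), we have $\eta(t)=t(1,d)$, so
$$h(x(t))=\frac{t^{k+1}}{(k+1)!}c(d)+\int_0^t\frac{(t-s)^k}{k!}\,ds\ \sum_iu_ib_i(d).$$

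In the multiplicative case, write $b_i=b_{i0}+\sum_ld_lb_{il}$ with all $b_{il}$ of degree at most $k$. Use $\tilde b_{i0}+\sum_ld_l\tilde b_{il}$ in place of $\tilde b_i$. The argument is unchanged. ∎

For the rest of this section we take $x=0$, $\hat d_j=0$, $\bar e_j=1$ and $U=[-1,1]^m$ in this system. Then
$$K_\vartheta=\{u\in U:\ P(d,u)\ge0\text{ for all }\|d\|\le\vartheta\}.\tag{12}$$
By (ii), an input in (12), when held, keeps the system safe forever against every constant $d$ with $\|d\|\le\vartheta$. Any other held input in $U$ leaves the safe set immediately for one such $d$. The lower bounds below therefore concern the safe inputs themselves.

### E. Limits of Conic Filters

We use three published facts.

- The cone of positive semidefinite $3\times3$ matrices is not SOCP-representable [18].
- The cone $\mathcal P$ of nonnegative quartic forms in four variables is not SDP-representable [19].
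- The closure of an SDP-representable set is SDP-representable [21].

Each class is closed under linear images. It is also closed under conic hulls of bounded nonempty sets. To see this, multiply the constant terms of a representation by a new variable $t\ge0$. Boundedness ensures that $t=0$ contributes only the origin.

**Theorem 3.** *In each case below there are a polynomial system and a state with the stated property.*

*(a) For $k=1$ and additive uncertainty, no QP-representable set has a finite factor.*

*(b) For $k=2$ and additive uncertainty, or $k=1$ and multiplicative uncertainty, no SOCP-representable set has a finite factor.*

*(c) For $k=2$ and additive uncertainty, no SDP-representable set is exact.*

*(d) For each $k\ge3$ and additive uncertainty, no SDP-representable set has a finite factor.*

*Proof.* We specify $P$ and apply Lemma 4.

(a) Take $P=u_1+2u_2d+d^2$ with $d\in\mathbb R$. For every $\vartheta\ge1$, we have $K_\vartheta=\{u\in U:u_1\ge u_2^2\}$. A set with a finite factor must equal this set, which is not a polyhedron.

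(b) Identify $u$ with a matrix in $\mathbb S^3$ and take $P=d^\top u\,d$. Then $K_\vartheta=\{u\in U:u\succeq0\}$ for every $\vartheta$. Its conic hull is the cone in [18].

(c) Let $d=X\in\mathbb S^4$, and let $u$ list the coefficients of a general quadratic form $Q_u$ on $\mathbb S^4$. Take
$$P=c(X)+Q_u(X),\qquad c(X)=1-\operatorname{tr}X^3.$$
On the unit ball $c\ge0$, with equality exactly at the matrices $ww^\top$ with $\|w\|=1$. The linear map $\pi(u)(w)=Q_u(ww^\top)$ is onto the quartic forms, and $\pi(K_1)\subseteq\mathcal P$.

Suppose $\pi(u)$ is positive definite. Then $Q_u>0$ on a neighborhood of the zeros of $c$ in the ball, and $c$ is bounded away from zero on the rest of the ball. Hence $tu\in K_1$ for small $t>0$. The closed conic hull of $\pi(K_1)$ is therefore $\mathcal P$, so $K_1$ is not SDP-representable.

(d) Let $d=(X,w)\in\mathbb S^4\times\mathbb R^4$ and take
$$P=\|X-ww^\top\|^2+Q_u(X).$$
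The substitution $(X,w)\mapsto(t^2X,tw)$ multiplies $P$ by $t^4$. Nonnegativity on any ball about the origin is thus equivalent to nonnegativity on the compact set $\|X\|^2+\|w\|^4=1$. In particular, $K_\vartheta=K_1$ for every $\vartheta$. The argument of (c), applied on this compact set, shows that the closed conic hull of $\pi(K_1)$ is $\mathcal P$. ∎

The next theorem concerns efficiency. In (b) and (c), systems are given by polynomials with rational coefficients.

**Theorem 4.**

*(a) For every $N$ there is a system with multiplicative uncertainty, $k=2$ and $q=2N+1$, such that $K_\vartheta=\mathcal R_\vartheta\cap U$ for all $\vartheta$.*

*(b) Let $k=2$, with additive uncertainty. Under the exponential time hypothesis, for no constant $\vartheta$ is there a polynomial-time test that accepts every $u\in K_\vartheta$ and rejects every $u\notin K_1$.*

*(c) Fix $k\ge3$, with additive uncertainty. Unless NP = RP, no polynomial-time algorithm finds an element of $K_1$. This holds even under the promise that some $u\in U$ satisfies $\phi_r>0$ for every value of the uncertainty, however large.*

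*Proof.* (a) Take $u=(M_0,\dots,M_N)$, $d=(z,y)$ and $P=y^\top M(z)y$. Since $P$ is homogeneous in $y$, it is nonnegative for $\|d\|\le\vartheta$ exactly when $M(z)\succeq0$ for $\|z\|\le\vartheta$.

(b) For a matrix $Y$ with rows $Y_i$, take a scalar input, $d=(z,y)$ and $P=u\|y\|^2-\sum_iz_i(Y_iy)^2$. As in (a),
$$K_\vartheta=\{u\in U:\ u\ge\vartheta\|Y\|_{2\to4}^2\}.$$
After scaling $Y$, bisection on $u$ would approximate the operator norm $\|Y\|_{2\to4}$ within a constant factor in polynomial time. Barak et al. [22] show that this contradicts the exponential time hypothesis.

(c) Consider integer equations $Y\sigma=b$ with exactly one solution $\sigma^*\in\{\pm1\}^N$. A polynomial-time method for finding $\sigma^*$ would solve uniquely satisfiable formulas, which implies NP = RP [23]. Indeed, in 0–1 variables a negation is a linear equation, and an AND gate $x_3=x_1\wedge x_2$ is the equation $x_1+x_2=2x_3+x_4$ with a uniquely determined extra bit $x_4$.

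Choose an integer $\Gamma\ge1+2\sqrt N(1+\|Y\|)$ of polynomial bit length. For $d=(s,w,w_0)\in\mathbb R^N\times\mathbb R^N\times\mathbb R$, put
$$Q=\sum_{i=1}^N(w_i^2-w_0^2)^2+w_0^2\|Yw-w_0b\|^2,$$
$$P=\frac1{256N^2}+\|s\|^2+2w_0\,s^\top(w_0u-w)+\Gamma^2Q.$$
The coefficient of $u$ is cubic and the rest has degree four, so Lemma 4 applies for every $k\ge3$.

We first show that $u=\sigma^*$ fulfills the promise. After minimizing over $s$, it suffices to prove $w_0^2\|w_0\sigma^*-w\|^2\le\Gamma^2Q$. This is clear if $w_0=0$, and otherwise homogeneity lets us take $w_0=1$. Let $\sigma\in\{\pm1\}^N$ be nearest to $w$, so that $\|w-\sigma\|\le\sqrt Q$. If $\sigma\ne\sigma^*$, integrality gives
$$1\le\|Y\sigma-b\|\le(1+\|Y\|)\sqrt Q.$$
In either case $\|\sigma-\sigma^*\|\le2\sqrt N(1+\|Y\|)\sqrt Q$. Hence $\|w-\sigma^*\|\le\Gamma\sqrt Q$.

Now let $u\in K_1$. Choose $w_0^2=1/(8N)$, $w=w_0\sigma^*$ and $s=-w_0^2(u-\sigma^*)$. Then $\|d\|<1$ and $Q=0$, so
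$$0\le P=\frac1{256N^2}-\frac{\|u-\sigma^*\|^2}{64N^2}.$$
Thus $\|u-\sigma^*\|\le1/2$, and rounding $u$ recovers $\sigma^*$. ∎

**Remark 3.** In Theorem 4(a), the conic hull of a set with factor $\vartheta$ lies between $\mathcal R_\vartheta$ and $\mathcal R_1$. Together with Theorem 2(c), this gives reductions in both directions. When multiplicative uncertainty is allowed, filtering at $k=2$ is equivalent to approximating an LMI under ellipsoidal uncertainty, up to a factor $O(\log 2q)$ and a constant-factor change of dimension.

**Remark 4.** The relative degrees in [1] are required to be uniform in the state. Theorems 3 and 4(b),(c) persist under this requirement. First add $u_0-1$ to $P$, with a new input $u_0\in[-1,1]$. Then $L_gL_f^{r-1}h\ne0$ everywhere, and the old $K_\vartheta$ is the projection of the new one.

Next add to $h$ the output of a minimal linear system with transfer function $s^k/\prod_{i=1}^r(s+\alpha_i)$, driven by a new uncertainty component $d'$. This component enters $\dot h$ with coefficient one everywhere. It enters $\phi_r$ only through $d'^{(k)}$, which lowers $p_u$ by $\delta_L$. Adding $\delta_L$ to $c$ restores (12).

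**Remark 5.** Theorem 3(d) does not exclude useful filters for $k\ge3$ that have an additive loss. Put $\vartheta=\sqrt k(1+10\sqrt{kq})$. Let $\beta$ bound the absolute value of the part of $p_u$ of degree four and higher, for $u\in U$ and $\|e\|\le\vartheta$. Impose (5) and (6) on the cubic truncation of $p_u(\sqrt k\,z)$ minus $\beta$. The resulting set lies in $K_1$. By Lemma 3(i), it contains every $u\in U$ with $p_u\ge2\beta$ on $\|e\|\le\vartheta$. For a fixed system, state and estimate, one can take $\beta=O(\max_j\bar e_j^4)$.

## IV. Examples

### A. Mobile Robot with Slip

Let $y$ be the planar position of a robot, $\nu$ its nominal velocity, and $d$ its slip velocity. With acceleration and yaw rate as inputs, the model is $\dot y=\nu+d$, $\dot\nu=B(x)u$. For a circular obstacle, $h=\|y\|^2-R^2$ and $k=1$.

Put $\mu=\alpha_1+\alpha_2$ and $\zeta=\nu+\hat d_0+\mu y/2$. Completing the square in $\phi_2$ gives the exact constraint
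$$2y^\top Bu+2\max\{\|\zeta\|-\bar e_0,0\}^2\ \ge\ \tfrac12\mu^2\|y\|^2+2\delta_L\|y\|-\alpha_1\alpha_2h.$$
Bounding the linear and quadratic error terms separately, as in [1], replaces the second term on the left by at most $2\|\zeta\|^2-4\bar e_0\|\zeta\|-2\bar e_0^2$. This loses at least $2\bar e_0^2$ at every state. The exact constraint here is affine in $u$, so a particular system can be easier than the worst case for its $k$.

### B. Jerk-Controlled Vehicle in a Current

Let $\dot y=\nu+d$, $\dot\nu=a$ and $\dot a=u$, with a position constraint $h(y)\ge0$. Then $r=3$, $v=1$, and
$$\mathcal L^3h=\nabla h\,(u+\ddot d)+3D^2h[\nu+d,\ a+\dot d]+D^3h[\nu+d,\nu+d,\nu+d].$$
The cubic part is the third derivative of the obstacle function. An arbitrary cubic form can therefore arise even with linear dynamics. This case has $k=2$ and lies outside the assumption of [1]. For a planar vehicle, Theorem 2(a) gives a filter with one LMI of order 25.

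## V. Conclusions and Future Work

For linear HOCBF gains and Euclidean error bounds, the relative degree difference fixes the worst-case conic class of a robust safety filter. Exact conic filters exist for all systems precisely when $k\le1$. Semidefinite filters with a finite factor exist for all systems precisely when $k\le2$.

We have not shown that the factor $\sqrt q$ is optimal among all polynomial-size SDPs. By Remark 3, this amounts to the corresponding question for robust LMIs, up to a logarithm. The lower bounds use constructed systems at particular states, so it would also be useful to identify classes of mechanical systems that remain tractable for $k\ge3$.
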